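# On the Convergence of Parallel Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## 1 Block Minimization Problem

Consider the problem

$$\underset{x\in\mathbb R^p}{\text{minimize}}\; f(x),\qquad x=(x_1,\dots,x_G),\quad x_i\in\mathbb R^{p_i},$$

where $f:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is convex. In the group lasso [Yuan and Lin, 2006], and more generally in the setting of Tseng [2001], the objective is a smooth loss plus one penalty per block:

$$f(x)=f_0(x)+\sum_{i=1}^G f_i(x_i). \tag{1}$$

We assume (1) only where we say so.

Write $\pi_i(d)\in\mathbb R^p$ for the vector with $d\in\mathbb R^{p_i}$ in block $i$ and zeros elsewhere, and put $\mathcal L_a:=\{x:f(x)\le f(a)\}$. A point $x$ is a *coordinate-wise minimum point* if $f(x)\le f(x+\pi_i(d))$ for all $i$ and $d$.

Parallel block coordinate descent (BCD) minimizes over every block from the same iterate, and then moves each block part of the way to its minimizer:

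$$y_i^{(k)}\in\underset{u\in\mathbb R^{p_i}}{\operatorname{argmin}}\; f\big(x_1^{(k)},\dots,x_{i-1}^{(k)},u,x_{i+1}^{(k)},\dots,x_G^{(k)}\big), \tag{2}$$

$$x_i^{(k+1)}=(1-\alpha_i^{(k)})\,x_i^{(k)}+\alpha_i^{(k)}y_i^{(k)}. \tag{3}$$

Throughout, $\alpha_i^{(k)}\ge0$ and $\sum_i\alpha_i^{(k)}=1$. The weights may depend on the iterates, and ties in (2) may be broken arbitrarily.

Theorem D.1 of Yang [2023], the one result stated there as a theorem, says that this is a descent method whose cluster points are coordinate-wise minimum points. We give a shorter proof of that theorem. The same argument also gives a convergence rate, and convergence for the group lasso under a weaker condition on the weights.

## 2 Convergence Analysis

In this section, we follow the decrease that each block could achieve on its own. These decreases are summable along the whole sequence, so we never have to take a limit in the update itself.

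The ingredients have earlier sources. Averaging the results of parallel subproblems appears in Ferris and Mangasarian [1994] and Mangasarian [1995]. Jensen's inequality is the usual way to analyze such an average, and it is also Yang's first step. The sum of the gaps defined below is the gap function associated with Nikaidô and Isoda [1955], for the game in which every player has cost $f$. Uryas'ev and Rubinstein [1994] use that function to study damped best responses. Up to sign, it is also the quantity $\Psi$ of Jiang et al. [2025] for exact block solvers. The largest gap drives the greedy method of Chen et al. [2012], and excluding cluster points through a locally uniform decrease is classical [Polak, 1971]. Our contribution is to reduce Yang's theorem to a single estimate on these gaps.

Section 2.1 proves the theorem, Section 2.2 treats the group lasso, and Section 3 compares the proof with earlier ones. The appendices contain complements that the proof does not use.

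### 2.1 Block Gaps and Cluster Points

For $f(x)<\infty$, define the *gap* of block $i$ by

$$\Delta_i(x):=\sup_{d\in\mathbb R^{p_i}}\big[f(x)-f(x+\pi_i(d))\big]\ \ge 0. \tag{4}$$

Such an $x$ is a coordinate-wise minimum point exactly when all its gaps vanish. Besides Jensen's inequality, we use only the fact that a finite convex function on $\mathbb R^p$ is continuous.

**Theorem 2.1** (Descent and Cluster Points; Yang [2023, Theorem D.1])**.** *Let $f$ be convex and let $x^{(k)}$ satisfy (2) and (3).*

*(i) For every $k$, we have $f(x^{(k+1)})\le f(x^{(k)})$.*

*(ii) If every level set $\mathcal L_a$ is compact and $\liminf_k\alpha_i^{(k)}>0$ for every $i$, then each cluster point of $\{x^{(k)}\}$ is a coordinate-wise minimum point.*

*Proof.* For (i), we may assume $f(x^{(k)})<\infty$. Let $z_i$ be $x^{(k)}$ with block $i$ replaced by $y_i^{(k)}$. Then $f(z_i)=f(x^{(k)})-\Delta_i(x^{(k)})$ and $x^{(k+1)}=\sum_i\alpha_i^{(k)}z_i$, so Jensen's inequality gives

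$$0\le\sum_{i=1}^G\alpha_i^{(k)}\Delta_i(x^{(k)})\le f(x^{(k)})-f(x^{(k+1)}). \tag{5}$$

In (ii), $f$ is finite, since $f(a)=\infty$ would give $\mathcal L_a=\mathbb R^p$. Hence $f$ is continuous and, by compactness, has a minimum. Summing (5),

$$\sum_{k=0}^\infty\sum_{i=1}^G\alpha_i^{(k)}\Delta_i(x^{(k)})\le f(x^{(0)})-\min f. \tag{6}$$

The condition on the weights now forces $\Delta_i(x^{(k)})\to0$. As a supremum of continuous functions, $\Delta_i$ is lower semicontinuous, so it vanishes at every cluster point. $\square$

The bound (6) does not use the limit inferior condition, and it is quantitative. If all weights are at least $\varepsilon>0$, then for every $K\ge1$,

$$\min_{0\le k<K}\sum_{i=1}^G\Delta_i(x^{(k)})\le\frac{f(x^{(0)})-\min f}{\varepsilon K}. \tag{7}$$

To allow constraints, one may require $\mathcal L_a$ to be compact only when $f(a)<\infty$. Then $f$ need not be continuous. Appendix A proves that (ii) still holds for objectives of the form (1), and shows that it can fail without (1).

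### 2.2 Application to Group Lasso

The group lasso and its elastic net variant have the form (1) with

$$f_i(x_i)=\lambda w_i\Big(\gamma\|x_i\|_2+\frac{1-\gamma}{2}\|x_i\|_2^2\Big),\qquad \lambda,w_i\ge0,\quad\gamma\in[0,1].$$

The next result contains Yang [2023, Corollary D.1.1] and also allows weights that tend to zero.

**Corollary 2.1.1** (Convergence with Vanishing Weights)**.** *Let $f$ have the form (1), with all terms finite and convex and $f_0$ differentiable. Suppose that the set of minimizers is nonempty and bounded, and that $\sum_k\min_i\alpha_i^{(k)}=\infty$. Then $f(x^{(k)})\to\min f$. If the minimizer is unique, then $x^{(k)}$ converges to it.*

*Proof.* If one nonempty level set of a closed proper convex function is bounded, then all are [Rockafellar, 1970, Corollary 8.7.1]. So the level sets are compact and (6) holds. It gives $\liminf_k\sum_i\Delta_i(x^{(k)})=0$. By compactness and lower semicontinuity, some cluster point $x^\star$ has all gaps zero.

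A standard argument (cf. Tseng [2001, Lemma 3.1]) shows that $x^\star$ is a minimizer. Fix $u\in\mathbb R^p$. In the inequality $0\le f(x^\star+t\pi_i(u_i-x_i^\star))-f(x^\star)$, bound the $f_i$ term by convexity, divide by $t$, and let $t\downarrow0$. This gives

$$0\le\nabla_if_0(x^\star)^\top(u_i-x_i^\star)+f_i(u_i)-f_i(x_i^\star).$$

Summing over $i$ and using the convexity of $f_0$ yields $f(x^\star)\le f(u)$.

By descent and continuity, $f(x^{(k)})\downarrow f(x^\star)=\min f$. Every cluster point of the bounded sequence $x^{(k)}$ is therefore a minimizer, which proves the last claim. $\square$

## 3 Comparison with Other Proofs

The simplest earlier proof of Theorem 2.1 that we know is Yang's. It is already elementary. After proving (i) by Jensen's inequality, it fixes a subsequence $x^{(n_k)}\to x^\star$ and takes four more steps:

1. It derives a second estimate, equation (25) there, for one block and one trial direction.
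2. It squeezes $f(x^{(n_k+1)})$ between $f(x^{(n_{k+1})})$ and $f(x^{(n_k)})$ to find its limit.
3. It extracts a further subsequence along which the weights converge.
4. It passes to the limit in the estimate and cancels the limiting weight.

Inequality (5) keeps the terms that Yang's proof of (i) discards, so one estimate serves both parts. The shifted subsequence and the limiting weights are not needed, and the cluster point enters only in the last sentence. Because no limit of the weights is taken, the same estimate also yields (7) and Corollary 2.1.1. Step 4 gives no information about a block whose limiting weight is zero.

Both proofs use the continuity of a finite convex function, which is itself a short consequence of Jensen's inequality. Let $M:=\max_{l,\pm}|f(x\pm e_l)-f(x)|$, where the $e_l$ are the unit coordinate vectors. For $\|h\|_1\le1$, each of $x\pm h$ is a convex combination of the points $x\pm e_l$ and of $x$, with weight $1-\|h\|_1$ on $x$. Hence both differences $f(x\pm h)-f(x)$ are at most $M\|h\|_1$. Their sum is nonnegative, so $|f(x+h)-f(x)|\le M\|h\|_1$.

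Other analyses of parallel block minimization obtain global optimality or rates from additional structure. Calafiore [2016] treats smooth plus separable objectives. Park [2020] treats composite objectives that admit a stable decomposition. Theorem 2.1 needs neither smoothness nor separability.

## References

G. C. Calafiore. Parallel block coordinate minimization with application to group regularized regression. *Optimization and Engineering*, 2016. doi: 10.1007/s11081-016-9336-z.

B. Chen, S. He, Z. Li, and S. Zhang. Maximum block improvement and polynomial optimization. *SIAM Journal on Optimization*, 22(1):87–107, 2012.

M. C. Ferris and O. L. Mangasarian. Parallel variable distribution. *SIAM Journal on Optimization*, 4(4):815–832, 1994.

R. Foygel and M. Drton. Exact block-wise optimization in group lasso and sparse group lasso for linear regression, 2010. arXiv:1010.3320.

B. Jiang, J. Park, and J. Xu. Randomized subspace correction methods for convex optimization, 2025. arXiv:2507.01415.

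O. L. Mangasarian. Parallel gradient distribution in unconstrained optimization. *SIAM Journal on Control and Optimization*, 33(6):1916–1925, 1995.

H. Nikaidô and K. Isoda. Note on non-cooperative convex games. *Pacific Journal of Mathematics*, 5:807–815, 1955.

J. Park. Additive Schwarz methods for convex optimization as gradient methods. *SIAM Journal on Numerical Analysis*, 58(3):1495–1530, 2020.

E. Polak. *Computational Methods in Optimization: A Unified Approach*. Academic Press, 1971.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

P. Tseng. Convergence of a block coordinate descent method for nondifferentiable minimization. *Journal of Optimization Theory and Applications*, 109:475–494, 2001.

S. Uryas'ev and R. Y. Rubinstein. On relaxation algorithms in computation of noncooperative equilibria. *IEEE Transactions on Automatic Control*, 39(6):1263–1267, 1994.

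J. Yang. On the efficient implementation of group lasso. Manuscript, May 2, 2023.

J. Yang and T. Hastie. A fast and scalable pathwise-solver for group lasso and elastic net penalized regression via block-coordinate descent, 2024. arXiv:2405.08631.

M. Yuan and Y. Lin. Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society B*, 68(1):49–67, 2006.

## A Extended-Valued Results

### A.1 Separable Objectives

Here the penalties may encode constraints, and they may be discontinuous even on their domains. This causes no trouble, because the penalties of the other blocks cancel in each gap.

**Proposition A.1** (Cluster Points under Constraints)**.** *Let $f$ be convex and of the form (1), with all terms valued in $\mathbb R\cup\{+\infty\}$. Suppose that $\{f_0<\infty\}$ is open, that $f_0$ is continuous on it, and that $\mathcal L_a$ is closed whenever $f(a)<\infty$. If $f(x^{(0)})<\infty$ and $\liminf_k\alpha_i^{(k)}>0$ for every $i$, then each cluster point $x^\star$ is a coordinate-wise minimum point.*

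*Proof.* By descent and closedness, $f(x^\star)\le f(x^{(k)})<\infty$ for all $k$. Summing (5) therefore gives $\Delta_i(x^{(k)})\to0$, as before.

Fix $i$, and write $x[u]$ for $x$ with block $i$ replaced by $u$. Suppose that $b=x^\star[u]$ satisfies $f(b)<f(x^\star)$. The closed set $\mathcal L_b$ misses $x^\star$, so it misses some point $a$ of the open segment from $b$ to $x^\star$. By convexity, $f(b)<f(a)<f(x^\star)$. Since $\mathcal L_a$ is closed, $f>f(a)$ near $x^\star$. As $x\to x^\star$ with $f(x)<\infty$,

$$\Delta_i(x)\ge f(x)-f(x[u])=f(x^\star[x_i])-f(b)+o(1)\ge f(a)-f(b)+o(1).$$

The equality holds because in both differences the penalties contribute exactly $f_i(x_i)-f_i(u)$, while the contribution of $f_0$ tends to $f_0(x^\star)-f_0(b)$. This contradicts $\Delta_i(x^{(k)})\to0$. $\square$

### A.2 A Nonseparable Counterexample

Take the two blocks $(s,t)$ and $u$, with weights $1/2$. Let $f(s,t,u)=u$ on the compact convex set

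$$C:=\{(s,t,u): s^2\le tu,\ 0\le t\le1,\ 0\le u\le2\},$$

and let $f=+\infty$ elsewhere. Starting at index $k=8$, put $x^{(k)}=(s_k,t_k,u_k)$, where

$$u_k=1+\frac2k,\qquad q_k=2u_{k+1}-u_k=u_k-\frac4{k(k+1)},\qquad s_k=\frac1k,\qquad t_k=\frac{s_k^2}{q_k}.$$

Here $1\le q_{k+1}\le q_k\le u_k$, so $x^{(k)}\in C$. We check that this sequence satisfies (2) and (3).

The minimizer in the second block is $q_k$, and its average with $u_k$ is $u_{k+1}$. In the first block, every feasible point is a minimizer. It therefore suffices to show that $(S,T):=(2s_{k+1}-s_k,\,2t_{k+1}-t_k)$ is feasible at $u=u_k$. We have $1\ge T\ge(2s_{k+1}^2-s_k^2)/q_k>0$, and so

$$\frac{S^2}{T}\le q_k+\frac{2q_k}{k^2-2k-1}\le q_k+\frac4{k(k+1)}=u_k.$$

The second inequality uses $q_k\le(k+2)/k$ and $(k+1)(k+2)\le2(k^2-2k-1)$ for $k\ge8$.

The iterates converge to $(0,0,1)$. This is not a coordinate-wise minimum point, since $f(0,0,0)=0<1$.

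## B Newton's Method for the Block Update

With squared-error loss, the group lasso update (2) reduces to a scalar equation [Foygel and Drton, 2010]. Yang [2023] and Yang and Hastie [2024] solve it by Newton's method and prove convergence by a monotone limit argument. For completeness, we show that the classical mean value identity for Newton's error gives convergence and the quadratic rate together.

The equation is $\varphi(h)=0$ on $[0,\infty)$, where

$$\varphi(h):=\sum_l\frac{v_l^2}{(\sigma_lh+\lambda)^2}-1.$$

Here $\sigma_l\ge0$, $\|v\|_2>\lambda>0$, and $v_l=0$ whenever $\sigma_l=0$. The derivative $\varphi'(h)=-2\sum_l\sigma_lv_l^2(\sigma_lh+\lambda)^{-3}$ is negative and increasing. Since $\varphi(0)>0$ and $\varphi(h)\to-1$ as $h\to\infty$, there is a unique root $r$.

**Proposition B.1** (Newton Error Bound)**.** *Let $h^{(0)}\ge0$ and $h^{(k+1)}=\max\{0,N(h^{(k)})\}$, where $N(h):=h-\varphi(h)/\varphi'(h)$. Put $\delta_k:=(r-h^{(k)})/(r+\lambda/\max_l\sigma_l)$. For $k\ge1$, we have $0\le\delta_k<1$ and*

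$$\delta_{k+1}\le\big(1-(1-\delta_k)^3\big)\,\delta_k\le3\delta_k^2.$$

*In particular, $h^{(k)}\to r$ quadratically.*

*Proof.* For some $\xi$ between $h$ and $r$,

$$r-N(h)=(r-h)\Big(1-\frac{\varphi'(\xi)}{\varphi'(h)}\Big).$$

Since $|\varphi'|$ is decreasing, this product is nonnegative. Thus $h^{(k)}\in[0,r]$ for $k\ge1$. For $h=h^{(k)}\le\xi\le r$, each ratio $(\sigma_lh+\lambda)/(\sigma_l\xi+\lambda)$ is at least $1-\delta_k$. Hence $\varphi'(\xi)/\varphi'(h)\ge(1-\delta_k)^3$, which gives the bound. The errors decrease, so each step multiplies them by at most $1-(1-\delta_1)^3<1$. $\square$
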